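# Optimality of Full Information and the Value of Signaling in a Non-atomic Service Scheduling Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuum of agents choose when to join a queue that is served at rate $\mu$ from a random starting time. A planner observes this time and privately recommends arrival times. The relative weight of waiting in the agents' cost is $c\in(0,1)$. Heydaribeni and Savla showed, under further assumptions, that an obedient strategy confined to windows of length $1/(\mu c)$ must be the full information one. We allow arbitrary priors and arbitrary random arrival measures. We prove that full information is optimal if and only if any two distinct points in the support of the prior are at least $2/(\mu c)$ apart. For each bound on the mean window length, we find in closed form the supremum over priors of the gain over full information. For $c\le 2/3$ and unrestricted windows it equals $1/(18\mu)$. The supremum is approached by dilating any prior with an almost everywhere continuous density. For priors supported on shrinking intervals, the optimal gain is asymptotic to $\mu c^2/2$ times the variance.

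## I. Introduction

The operator of a service often knows more than its users about when the service will be available. What the operator discloses affects when users arrive, and hence how long they wait. Information design studies the best use of such an advantage [2]. With many receivers, the attainable outcomes are those generated by obedient private recommendations [3]. A non-atomic version of this framework, with finitely many actions, is developed in [4].

The choice of when to join a fluid queue goes back to Vickrey [5] and is surveyed in [6]. With a known opening time and linear costs it is the concert queueing game, whose equilibrium costs twice the social optimum [7]. Correlated equilibria of a discrete-time bottleneck game with a deadline are studied in [8]. Public signals to agents who choose among parallel queues are studied in [9].

The closest work is that of Heydaribeni and Savla [1], who introduced the game considered here. Their structural result [1, Theorem 3] concerns obedient strategies whose arrival rates are at most $\mu$ and whose recommendations lie in a window that moves forward with the starting time. It says that if $c\le1/2$ and the window has length at most $1/(\mu c)$, then the strategy is the full information one. Their Theorem 4 replaces $c\le 1/2$ by the assumption that the server does not idle between arrivals. Longer windows are treated numerically. We know of no later analytical result for them.

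This paper makes the following contributions, each for every $c\in(0,1)$.

- We prove the structural result without the bound on arrival rates and without the no-idling assumption.
- We characterize the priors for which full information is optimal among all obedient strategies. For a prior with a density it is never optimal, and windows of any length greater than $1/(\mu c)$ suffice to improve on it.
- We extend the structural result to every window length, as an explicit bound on the gain. No better bound holds for all priors.
- We construct exactly obedient strategies that are asymptotically optimal for dilations of an almost everywhere continuous density, and for priors on shrinking intervals.

The idea of integrating the first-order obedience condition over time comes from [1]. Attaching a multiplier to this condition to certify optimality is the method of [10], [11]. The multipliers, the treatment of idle time and the constructions used here are specific to the queue.

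Section II gives the model and Section III analyzes obedience. Section IV contains the structural results, and Section V treats diffuse and concentrated priors. Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

Service at rate $\mu>0$ begins at a time $\tau\ge0$ with prior $F$, an arbitrary Borel probability measure. The agents have unit mass. An *arrival process* is a Borel probability measure $m$ on $\mathbb R$, with distribution function $M$. We write $m(t)$ for its density when there is one.

The time for which the server has been idle by time $t$, and the service time of an agent who arrives at $t$, are
$$I(t)=\sup_{s\le t}\Big(s-\tau-\frac{M(s)}\mu\Big)^+,\qquad D(t)=\tau+\frac{M(t)}\mu+I(t).$$
The queue length is $M(t)-\mu(t-\tau)^++\mu I(t)$. The last term is the standard reflection term that keeps the queue nonnegative. It is left implicit in [1].

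Let $w(t)=D(t)-t$ be the waiting time. The cost of arriving at $t$, as defined in [1], is
$$c_{\tau,m}(t)=c\,w(t)+(1-c)(D(t)-\tau)=D(t)-\tau-c(t-\tau).\tag{1}$$
We assume $0<c<1$ throughout. The social cost is $S(\tau,m)=\int c_{\tau,m}\,dm$.

A *signaling strategy* $\pi$ draws $m$ from a distribution $\pi(\cdot|\tau)$. Each agent sees only her own recommendation, which is distributed according to $m$. The planner minimizes $\bar S(\pi)=\mathbb E\,S(\tau,m)$.

The full information strategy uses the process $m^F_\tau$ with density $\mu c$ on $[\tau-\frac{1-c}{\mu c},\tau+\frac1\mu)$ [1], [7]. The cost (1) then equals $(1-c)/\mu$ on this interval and is no smaller elsewhere. We define the *gain* of $\pi$ as
$$G(\pi)=\frac{1-c}{\mu}-\bar S(\pi).$$
The *span* $\ell(m)\in[0,\infty]$ is the length of the convex hull of the support of $m$. The *mean span* of $\pi$ is $\mathbb E\,\ell(m)$.

The following assumptions appear in [1]. We impose none of them unless we say so.

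**Assumptions:**

(a) $m(t)\le\mu$ for all $t$.

(b) In state $\tau$, $m$ is supported in a window $[\underline t_\tau,\bar t_\tau]$ whose endpoints are strictly increasing functions of $\tau\in[0,\infty)$.

(c) If the queue is empty at a time with arrivals both before and after it, then the arrival rate at that time is $\mu$.

(d) $m$ is piecewise continuous.

We read the monotonicity in (b) as strict, since [1] inverts these functions. The example after Theorem 1 shows that strictness is needed.

Replacing $t$ by $\mu t$ multiplies all costs and spans by $\mu$ and makes the service rate one. Theorems are stated for general $\mu$. **Section III, all lemmas and all proofs use $\mu=1$.**

## III. Obedience Condition

**Definition 1.** The strategy $\pi$ is *obedient* if, for almost every recommendation $t$,
$$\mathbb E\,[\,c_{\tau,m}(s)-c_{\tau,m}(t)\mid t\,]\ge0\quad\text{for all }s\in\mathbb R .$$

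The difference is bounded for fixed $s$ and $t$, so the definition needs no moment assumption. We first record three facts about the queue.

**Lemma 1.** *Suppose $m$ has a density. Then $I$ is nondecreasing and 1-Lipschitz, and $w\ge0$. With $\rho=1-I'\in[0,1]$, we have almost everywhere*
$$m=\rho D',\qquad w'=m-\rho .\tag{2}$$
*If $t$ is drawn from $m$, then $D(t)$ has density $\rho\,\mathbf 1_{(\tau,\infty)}$.*

The next lemma derives the first-order condition of [1] with no regularity assumption.

**Lemma 2.** *If $\pi$ is obedient, then $m$ almost surely has a square integrable density, and*
$$\mathbb E\,[\,m(t)(D'(t)-c)\,]=0\quad\text{for almost every }t.\tag{3}$$
*In particular, $\mathbb E\int mD'\,dt=c$.*

Condition (3) is not sufficient for obedience, even under (a). For example, let $\tau$ be known and shift $m^F_\tau$ earlier. Then (3) holds, but every agent prefers to arrive at $\tau+1$. We therefore do not use the sufficiency part of [1, Lemma 2].

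Call $m$ *regular* in state $\tau$ if it has a piecewise continuous density that is at most $1$ and vanishes from $\tau+1$ on. We take such densities to be right-continuous.

**Lemma 3.** *A regular process satisfies (a), (c) and (d). It has $D'=m$ before $\tau+1$ and $D'=1$ afterwards, and*
$$S(\tau,m)=\tfrac12-c+c\int(\tau+1-t)\,m(t)\,dt.\tag{4}$$
*If $m$ is almost surely regular and nondecreasing on $(-\infty,\tau+1)$, then (3) implies obedience.*

## IV. Structural Results

For general $\mu$, a regular process has rate at most $\mu$ and ends by $\tau+1/\mu$. A strategy is *$T$-regular* if it uses only regular processes supported in $[\tau+1/\mu-T,\tau+1/\mu]$. Such a strategy satisfies all of (a)–(d), with windows of length $T$.

We begin with the shortest possible span.

**Theorem 1.** *For any prior, every obedient strategy has mean span at least $1/(\mu c)$. If equality holds, then $m$ is almost surely $m^F_\tau$ shifted earlier by a random amount $\delta\ge0$, and $G(\pi)=-c\,\mathbb E\delta$. If an obedient strategy satisfies (b) with $\bar t_\tau-\underline t_\tau\le1/(\mu c)$, then $m=m_\tau^F$ almost surely.*

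For $0<c<1$, the last statement contains Theorems 3 and 4 of [1]. It fails if the windows are only weakly increasing. Take two states $\tau_1<\tau_2$ with $p=\mathbb P(\tau=\tau_1)\ge c$, and use $m^F_{\tau_1}$ in both. The expected cost has slope $-c$ before the window, zero inside it, and at least $p-c$ after it. This strategy is obedient.

To deal with longer spans, we attach a multiplier $\lambda(t)$ to (3).

**Lemma 4.** *Let $\lambda:\mathbb R\to[0,\infty)$ be 1-Lipschitz, with $\lambda(\nu)=0$ for some $\nu\le\tau$. If $m$ has a density and $S(\tau,m)<\infty$, then*
$$S(\tau,m)+\int\lambda m(D'-c)\,dt\ \ge\ \frac{1-c}2+c(1-c)\int_\tau^{\tau+1}\lambda\,dt-c^2\int_\nu^\tau\lambda\,dt.\tag{5}$$
*If $\lambda>0$ on $(\nu,\tau+1)$, then equality forces $m=c$ almost everywhere on that interval.*

Let $d(F)$ be the infimum of the distances between distinct points of the support of $F$. Set $d(F)=\infty$ if the support is a single point.

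**Theorem 2 (Optimality of Full Information).** *Full information is optimal among all obedient strategies if and only if $d(F)\ge2/(\mu c)$. More precisely, let $1/(\mu c)<T<\infty$.*

*(i) If $d(F)\ge2/(\mu c)$, then every obedient strategy has $G(\pi)\le0$, with equality only if $m=m^F_\tau$ almost surely.*

*(ii) If $d(F)<2/(\mu c)$, then some obedient strategy with mean span at most $T$ has $G(\pi)>0$.*

*(iii) If $d(F)<1/(\mu c)$, and in particular if $F$ has a density, then the strategy in (ii) can be taken $T$-regular.*

Thus the window length $1/(\mu c)$ in [1] cannot be increased for any prior with a density, even under all of (a)–(d).

We next quantify what a longer span is worth. Let
$$L_c=\begin{cases}4/(3c),&c\le2/3,\\ 4-3c,&c>2/3.\end{cases}$$
For $1/c\le L\le L_c$, put $\gamma=\sqrt{3(cL-1)}$ and
$$\Gamma_c(L)=\begin{cases}\dfrac{1-(1-\gamma)^3}{18},&\gamma\le L-1,\\[3mm]\dfrac{1-c}2-c(L-1)^2\Big(\dfrac{4(L-1)}{9(L+c-2)}-\dfrac12\Big),&\gamma>L-1.\end{cases}\tag{6}$$
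The second case occurs only when $c>2/3$. For $L_c<L\le\infty$, set $\Gamma_c(L)=\Gamma_c(L_c)$. Substitution gives
$$\Gamma_c(1/c)=0,\qquad \Gamma_c(\infty)=\frac{1-\big((3c-2)^+\big)^3}{18}.$$
Let $G^*(F,T)$ be the supremum of $G(\pi)$ over obedient strategies with mean span at most $T$.

**Theorem 3 (Span and Gain).** *For every prior $F$ and every $T\in[1/(\mu c),\infty]$,*
$$G^*(F,T)\le\Gamma_c(\mu T)/\mu .$$

The next section shows that $\Gamma_c$ cannot be lowered at any point. Just above $T=1/(\mu c)$, the bound grows like the square root of the additional span. From $T=L_c/\mu$ on it is constant.

For comparison, a planner who could dictate arrival times would gain $(1-c)/(2\mu)$. At $c=1/2$, signaling recovers at most $2/9$ of this amount, whatever the prior.

## V. Diffuse and Concentrated Extremes

**Theorem 4 (Diffuse Priors).** *Suppose $F$ has an almost everywhere continuous density, and let $F_\sigma$ be the law of $\sigma\tau$. For every $T\in[1/(\mu c),\infty]$,*
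$$\lim_{\sigma\to\infty}G^*(F_\sigma,T)=\Gamma_c(\mu T)/\mu .$$
*The limit is approached by obedient $\min\{T,L_c/\mu\}$-regular strategies. In particular, $\sup_FG^*(F,T)=\Gamma_c(\mu T)/\mu$.*

This covers the exponential priors of [1] and uniform priors. With high probability, the strategies in the proof use an arrival rate that rises linearly, is capped at $\mu$, and stops at $\tau+1/\mu$.

**Theorem 5 (Concentrated Priors).** *For every prior with finite variance,*
$$G^*(F,\infty)\le\frac{\mu c^2}2\operatorname{Var}(\tau).$$
*Suppose also that $|\tau-\mathbb E\tau|\le\delta$ almost surely, where $\delta>0$ and*
$$\kappa:=\ln\Big(1+\frac1{2\mu\delta}\Big)\ge\max\Big\{4,\frac c{1-c}\Big\}.$$
*Then there is an obedient strategy, using one regular process in each state, with*
$$G(\pi)\ge\Big(1-\frac4\kappa\Big)\frac{\mu c^2}2\operatorname{Var}(\tau).$$

The ratio of the two bounds tends to one as $\delta\to0$.

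## VI. Conclusion

In the service scheduling game with $0<c<1$, full information is optimal exactly when the possible starting times are at least $2/(\mu c)$ apart. The supremum of the gain over priors is an explicit function of the permitted mean span. We also found asymptotically optimal strategies in the diffuse and concentrated limits of Section V. For a fixed prior with $d(F)<2/(\mu c)$, we have bounded the optimal gain but have not determined its exact value.

## Appendix

### A. Proof of Lemma 1

The function $x(t)=t-\tau-M(t)$ is continuous, and $x(t)-x(s)\le t-s$ for $s\le t$. Hence $I$ is nondecreasing, 1-Lipschitz and zero on $(-\infty,\tau]$. Also $w=I-x\ge0$ is locally absolutely continuous, with $w'=m-\rho$.

On the open set $\{w>0\}$, the function $I$ is locally constant, so $\rho=1$ and $D'=m$. On $\{w=0\}$ we have $w'=0$ almost everywhere, so $m=\rho$ and $D'=1$. This proves (2).

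Fix $t>\tau$. The function $D$ is continuous and nondecreasing, tends to $\tau$ at $-\infty$, and satisfies $D(t)\ge t$. So there is a largest $s$ with $D(s)=t$, and $s\le t$. On $(s,t]$ we have $w>0$, so $I(s)=I(t)$. Therefore
$$m\{D\le t\}=M(s)=t-\tau-I(t)=\int_\tau^t\rho .\qquad\blacksquare$$

### B. Proof of Lemma 2

Let $h>0$. Arriving $h$ earlier than recommended is not profitable, so
$$\mathbb E\int\big(D(t)-D(t-h)\big)\,m(dt)\le ch.$$
Since $D(t)-D(t-h)\ge m((t-h,t])$, it follows that
$$\mathbb E\,(m\otimes m)\{|t-s|<h\}\le2ch.$$
The densities $m_h(t)=m((t-h,t])/h$ therefore satisfy
$$\mathbb E\|m_h\|_2^2=h^{-2}\,\mathbb E\iint(h-|t-s|)^+\,m(ds)\,m(dt)\le2c .$$
By Fatou's lemma, $\liminf_n\|m_{1/n}\|_2^2$ has finite expectation. As measures, $m_{1/n}$ converges weakly to $m$. By weak compactness in $L^2$, $m$ almost surely has a density, and $\mathbb E\|m\|_2^2<\infty$. A jointly measurable version is $\liminf_n m_{1/n}(t)$.

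Now let $A$ be a Borel set and let $h\neq0$. Consider the deviation from $t$ to $t+h$ for $t\in A$. By obedience,
$$\mathbb E\int_Am(t)\Big(\frac{D(t+h)-D(t)}h-c\Big)dt$$
is nonnegative for $h>0$ and nonpositive for $h<0$.

Let $h\to0$. The difference quotients of $M$ converge to $m$ in $L^2(\mathbb P\otimes dt)$. Those of $I$ lie in $[0,1]$ and converge almost everywhere. Both one-sided limits thus equal $\mathbb E\int_Am(D'-c)\,dt$, which must be zero. Since $A$ is arbitrary, (3) follows. $\blacksquare$

### C. Proof of Lemma 3

For a regular process, $M(t)\ge t-\tau$ when $t\le\tau+1$. Hence $I(t)=(t-\tau-1)^+$, which gives $D'$. Formula (4) follows from (1) and $\int M\,dm=1/2$.

Assumptions (a) and (d) hold by definition. If the queue is empty at $t<\tau+1$ after some arrivals, then $M(t)=t-\tau$. This forces $m=1$ on $[t,\tau+1)$, so (c) holds.

If $m$ is also nondecreasing before $\tau+1$, then $c_{\tau,m}$ is convex. With $D'$ the right derivative,
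$$c_{\tau,m}(s)-c_{\tau,m}(t)\ge(s-t)(D'(t)-c).$$
The posterior at $t$ is the law of $(\tau,m)$ reweighted by $m(t)$. Multiplying by $m(t)$, taking expectations and using (3) proves obedience. $\blacksquare$

### D. Proof of Theorem 1

We have $D'=m+I'\ge m$. Lemma 2 and the Cauchy–Schwarz and Jensen inequalities give
$$c=\mathbb E\int mD'\ \ge\ \mathbb E\int m^2\ \ge\ \mathbb E\frac1{\ell(m)}\ \ge\ \frac1{\mathbb E\,\ell(m)} .$$
This proves the bound on the mean span.

If $\mathbb E\,\ell(m)=1/c$, all these inequalities are equalities. Then, almost surely, $m=c$ on some interval $[z-1/c,z]$, and $I$ is constant on it. If $z>\tau+1$, then
$$I(z)\ge z-\tau-1>(z-1/c-\tau)^+=I(z-1/c),$$
a contradiction. So $\delta=\tau+1-z\ge0$. The process is regular, and (4) gives $S=1-c+c\delta$.

Assume now (b), with windows of length at most $1/c$. The equality case applies, and $z=\bar t_\tau$ almost surely. Suppose $\mathbb P(\delta>0)>0$. Then for some rational $s$, the event $B=\{\bar t_\tau<s<\tau+1\}$ has positive probability. Put $t_*=\bar t_{s-1}$ if $s\ge1$, and $t_*=-\infty$ otherwise.

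Consider the deviation to $s$ after any recommendation in $(t_*,s)$. Such a recommendation implies $\tau+1>s$. The cost then has slope $m-c\le0$ up to time $s$, so the deviation never loses. On $B$, strict monotonicity gives $\bar t_\tau>t_*$. Hence a positive mass of agents receive such a recommendation, and each saves $c(s-\bar t_\tau)>0$. This contradicts obedience. $\blacksquare$

### E. Proof of Lemma 4

Since $S<\infty$, the functions $D$ and $w$ are $m$-integrable. So are $t$, $\lambda(t)$ and $\lambda(D(t))$. By (2),
$$m(D'-c)=cm-c^2\rho+\rho(D'-c)^2 .$$
The Lipschitz property gives $w+\lambda\ge\lambda(D)$. Thus, for $t\ge\nu$,
$$cwm+\lambda m(D'-c)\ge c\lambda(D)m-c^2\lambda\rho+\lambda\rho(D'-c)^2 .$$
For $t<\nu$ we have $D\ge\tau\ge\nu$, so $\lambda(t)+\lambda(D)\le(\nu-t)+(D-\nu)=w$. Thus, for $t<\nu$,
$$cwm+\lambda m(D'-c)\ge c(w-\lambda)m\ge c\lambda(D)m .$$

By Lemma 1, $\int_\nu^\infty\lambda\rho=\int_\nu^\tau\lambda+\int\lambda(D)\,dm$. Integrate the two inequalities and add $(1-c)\int(D-\tau)\,dm$. This shows that the left side of (5) is at least
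$$(1-c)\int\big(D-\tau+c\lambda(D)\big)\,dm-c^2\int_\nu^\tau\lambda+\int_\nu^\infty\lambda\rho(D'-c)^2 .$$
The map $x\mapsto x+c\lambda(x)$ is strictly increasing. Moreover $D\ge\tau+M$, and $M(t)$ is uniform on $[0,1]$ under $m$. This proves (5).

Equality requires $D=\tau+M$ almost everywhere with respect to $m$. By Lemma 1, we then have $\rho=1$ almost everywhere before $\tau+1$. Equality also requires the last integral to vanish. If $\lambda>0$ on $(\nu,\tau+1)$, this gives $m=D'=c$ there. $\blacksquare$

### F. Proof of Theorem 2

If $\lambda(t)=t-\nu$ on $[\nu,\tau+1]$ and $z=\tau-\nu$, the right side of (5) is
$$\frac{1-c}2+c(1-c)\Big(z+\frac12\Big)-\frac{c^2z^2}2=1-c-\frac{c^2}2\Big(z-\frac{1-c}c\Big)^2.\tag{7}$$

**Part (i).** We may assume $\bar S(\pi)<\infty$. Let $N$ be the support of $F$ translated by $-(1-c)/c$, and put
$$\lambda(t)=\min\{1/c,\operatorname{dist}(t,N)\}.$$
For $\tau$ in the support of $F$, take $\nu=\tau-(1-c)/c\in N$. Distinct points of $N$ are at least $2/c$ apart, so $\lambda(t)=t-\nu$ on $[\nu,\nu+1/c]=[\nu,\tau+1]$. By (5) and (7),
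$$S(\tau,m)+\int\lambda m(D'-c)\ge1-c .$$
The integral has mean zero by (3), so $G(\pi)\le0$. If $G(\pi)=0$, equality holds almost surely, and Lemma 4 gives $m=m^F_\tau$.

**Parts (ii) and (iii).** We first construct a strategy for two states, and then embed it in the prior.

*Step 1: two states.* Let $\tau_1<\tau_2$, $\Delta=\tau_2-\tau_1$ and $e_i=\tau_i+1$. Suppose that $0<\beta<c<\alpha<1$, $h>0$ and $g\ge0$ satisfy
$$c(\Delta-g)+\beta h=1,\qquad h+\frac{cg}{c-\beta}<\frac1\alpha,\tag{8}$$
$$g=0\quad\text{or}\quad\frac{1-c}{\alpha-c}>\frac c{c-\beta}.\tag{9}$$
Then $\beta h<\alpha h<1$ and $g<\Delta$. Put $J=[e_1-h,e_1)$ and define two regular processes.

- In state $\tau_1$, the process $m_1$ has rate $\alpha$ on $J$, and rate $c$ on the interval of length $(1-\alpha h)/c$ just before $J$.
- In state $\tau_2$, the process $m_2$ has rate $\beta$ on $J$, and rate $c$ on $[e_1+g,e_2)$.

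Give the two states the unnormalized weights
$$p_1=\frac1{\alpha(\alpha-c)},\qquad p_2=\frac1{\beta(c-\beta)}.$$

We check all deviations. An agent told to arrive before $J$ knows that the state is $\tau_1$. An agent told to arrive after $J$ knows that it is $\tau_2$. In both cases the slope $D'-c$ of her cost is nonpositive before the recommended time and nonnegative after it.

An agent told to arrive in $J$ has posterior weights proportional to $1/(\alpha-c)$ and $1/(c-\beta)$. Her expected slope is nonpositive before $J$, zero on $J$, and nonnegative from $e_1+g$ on. On $[e_1,e_1+g)$ it is a positive multiple of $\frac{1-c}{\alpha-c}-\frac c{c-\beta}$, which is positive by (9) if $g>0$. So the strategy is obedient.

By (4) and the equation in (8),
$$S(\tau_1,m_1)-(1-c)=-(\alpha-c)h+\tfrac12\alpha(\alpha-c)h^2,$$
$$S(\tau_2,m_2)-(1-c)=c\beta hg+\tfrac12\beta(c-\beta)h^2 .$$
The sum of these with weights $p_1,p_2$ is
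$$h\Big(h+\frac{cg}{c-\beta}-\frac1\alpha\Big)<0.\tag{10}$$

*Step 2: choice of parameters.* If $\Delta<1/c$, take $g=0$ and $h=(1-c\Delta)/\beta$. As $\alpha,\beta\to c$, we have $h\to1/c-\Delta$. So (8) holds for $\alpha,\beta$ close to $c$. The span of $m_1$ is below $1/c$, and that of $m_2$ is $\Delta+h\to1/c$. We can therefore make both spans smaller than $T$.

If $1/c\le\Delta<2/c$, take $g=\Delta-(1-\beta h)/c>0$. As $h,\beta\to0$,
$$h+\frac{cg}{c-\beta}\to\Delta-\frac1c<\frac1c .$$
So (8) and (9) hold for small $h,\beta$ and for $\alpha$ close to $c$.

In both cases the same $\alpha,\beta$, and hence the same weights, work for all nearby values of $\Delta$. We adjust $h$ continuously in the first case and $g$ in the second.

*Step 3: embedding.* Choose two points of the support of $F$ at distance less than $2/c$, or less than $1/c$ for part (iii). Take disjoint open intervals $A_1,A_2$ around them, small enough that Step 2 covers every pair in $A_1\times A_2$ with the same weights. Let $F_i=F(\cdot\mid A_i)$. For small $\varepsilon>0$,
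$$F=\varepsilon\iint(p_1\delta_{\tau_1}+p_2\delta_{\tau_2})\,F_1(d\tau_1)F_2(d\tau_2)+F_0,$$
where $\delta_x$ is the point mass at $x$ and $F_0$ is a nonnegative measure.

Use Step 1 on each pair and full information on $F_0$. This defines a joint law of $(\tau,m)$ with marginal $F$, and hence a strategy. The obedience inequalities
$$\mathbb E\,[\,m(t)(c_{\tau,m}(s)-c_{\tau,m}(t))\,]\ge0$$
are linear in the joint law and hold for each component, so they hold for the mixture. The gain is positive by (10). The mean span is $1/c+O(\varepsilon)$, which is at most $T$ for small $\varepsilon$. In the case of part (iii), the strategy is $T$-regular. $\blacksquare$

### G. Proof of Theorem 3

The case $T=1/c$ follows from Theorem 1. Otherwise let $L=\min\{T,L_c\}>1/c$.

*Step 1: an extremal process.* For $\tau=0$, we construct a regular process $m_*$, supported and nondecreasing on $[1-L,1)$, with
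$$\int m_*^2=c,\qquad S(0,m_*)=1-c-\Gamma_c(L).\tag{11}$$
Note that $0<\gamma\le1$, because $cL_c\le4/3$.

If $\gamma\le L-1$, let $m_*$ rise linearly from $(1-\gamma)/L$ to $(1+\gamma)/L\le1$. Its mass is one, and
$$\int m_*^2=\frac{1+\gamma^2/3}L=c,\qquad\int(1-t)\,m_*\,dt=L\Big(\frac12-\frac\gamma6\Big).$$
By (4),
$$1-c-S(0,m_*)=\frac12-\Big(1+\frac{\gamma^2}3\Big)\Big(\frac12-\frac\gamma6\Big)=\frac{1-(1-\gamma)^3}{18}.$$

If $\gamma>L-1$, then $3cL>(L-1)^2+3\ge2L$. Thus $c>2/3$ and $L\le4-3c$. Put
$$h=\frac{3(L+c-2)}{2(L-1)}\in(0,1],\qquad b=\frac{2(L-1)}h .$$
The inequality $b<L$ is equivalent to $(L-1)^2<\gamma^2$, so it holds. Let $m_*$ rise linearly from $1-h$ to $1$ during the first $b$ units of time, and then stay at $1$. Its mass is $L-bh/2=1$. Also
$$\int m_*(1-m_*)=(L-1)(1-2h/3)=1-c,$$
so $\int m_*^2=c$.

The waiting time is zero on the flat part. At distance $y\le b$ before the flat part, $w=hy^2/(2b)$ and $m_*=1-hy/b$. Hence
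$$\int w\,dm_*=\frac{hb^2}6-\frac{h^2b^2}8=(L-1)^2\Big(\frac2{3h}-\frac12\Big).$$
Since $S(0,m_*)=(1-c)/2+c\int w\,dm_*$, this gives (11).

In both cases, let $a\ge0$ be the initial rate of the rising part, $\beta>0$ its slope and $\theta$ its mass. Put
$$k(u)=\min\{u,\theta\},\qquad\eta=\frac{a^2}{2\beta}.$$
Then on $[1-L,1)$,
$$m_*^2=2\beta\,\big(k(M_*)+\eta\big).\tag{12}$$
If $L=L_c$, then $a=\eta=0$. Indeed, for $c\le2/3$ we are in the first case with $\gamma=1$, and for $c>2/3$ we are in the second case with $h=1$.

*Step 2: the bound.* Let $\pi$ be obedient, with finite cost and mean span at most $T$. For $t<\tau$,
$$w(t)M(t)\le M(t)+\int_{-\infty}^tw\,dm,$$
and this tends to zero as $t\to-\infty$, almost surely. Integrate by parts using $w'=m-\rho$, and discard the nonnegative boundary term on the right. Since $0\le k'\le1$, we obtain
$$\int w\,dm\ \ge\ \int w\,k'(M)\,m\,dt\ \ge\ \int k(M)\rho\,dt-\int_0^1k .\tag{13}$$

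Let $H$ be the convex hull of the support of $m$. Then $\mathbb E\int_H\eta\rho\le\eta L$, because either $T=L$ or $\eta=0$. By (2), $m^2=\rho\cdot mD'$. The Cauchy–Schwarz inequality, Lemma 2 and (13) give
$$\begin{aligned}\Big(\int_0^1\sqrt{k+\eta}\Big)^2&=\Big(\mathbb E\int_H\sqrt{k(M)+\eta}\;m\,dt\Big)^2\\&\le\mathbb E\int_H(k(M)+\eta)\rho\,dt\cdot\mathbb E\int mD'\,dt\\&\le c\,\Big(\mathbb E\int w\,dm+\int_0^1k+\eta L\Big).\end{aligned}$$
Since $\int(D-\tau)\,dm\ge1/2$, formula (1) now yields
$$\bar S(\pi)\ge\frac{1-c}2+\Big(\int_0^1\sqrt{k+\eta}\Big)^2-c\int_0^1k-c\eta L.\tag{14}$$

*Step 3: evaluation.* Step 2 used obedience only through the existence of a density and the identity $\mathbb E\int mD'=c$. The pair $(0,m_*)$ has both properties, and for it every inequality in Step 2 is an equality:

- On $H$ we have $I=0$ and $\rho=1$, and $H$ has length $L$.
- Off $H$ we have $k(M_*)\rho=0$.
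- The waiting time vanishes after the rising part, so (13) is tight.
- By (12), the Cauchy–Schwarz inequality is tight.

So the right side of (14) equals $S(0,m_*)=1-c-\Gamma_c(L)$. $\blacksquare$

### H. Proof of Theorem 4

By Theorem 3, only the lower bound is needed. For $T=1/c$, full information attains it. Otherwise let $L=\min\{T,L_c\}$. We use translates of $m_*$ most of the time, and we cancel their error in (3) exactly with two processes of constant rate.

Put
$$m_0=m_*,\qquad m_1=\mathbf 1_{[0,1)},\qquad m_2=L^{-1}\mathbf 1_{[1-L,1)},$$
and let $\psi_j=m_j(m_j-c)$. Then
$$\int\psi_0=0,\qquad\psi_1=(1-c)m_1,\qquad\psi_2=-(c-1/L)m_2 .$$

Let $f$ be the density of $F$, extended by zero to $\mathbb R$, and fix $\varepsilon>0$. There are a continuous function $g\ge0$ with compact support and a number $\varepsilon'>0$ such that $\int g\ge1-\varepsilon$ and $f\ge g+\varepsilon'$ almost everywhere on a neighborhood of the support of $g$. To see this, note that $f$ agrees almost everywhere with its lower semicontinuous envelope. That envelope is an increasing limit of nonnegative continuous functions $g_n$ with compact support. Take $g=(g_n-2\varepsilon')^+$, with $n$ large and $\varepsilon'$ small.

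Write $f_\sigma(t)=f(t/\sigma)/\sigma$ and $g_\sigma(t)=g(t/\sigma)/\sigma$. Let $r=g_\sigma*\psi_0$, with positive and negative parts $r^+$ and $r^-$. Define the nonnegative functions
$$u_0=g_\sigma*m_1*m_2,\qquad u_1=\frac{r^-*m_2}{1-c},\qquad u_2=\frac{r^+*m_1}{c-1/L}.$$
Then
$$\sum_{j=0}^2u_j*\psi_j=(r+r^--r^+)*m_1*m_2=0.\tag{15}$$

Since $g$ is uniformly continuous and $\int\psi_0=0$, the functions $u_0-g_\sigma$, $u_1$ and $u_2$ are uniformly $o(1/\sigma)$. They are supported within a fixed distance of the support of $g_\sigma$. Hence, for large $\sigma$, we have $u_0+u_1+u_2\le f_\sigma$ almost everywhere. Moreover $\int u_0\ge1-\varepsilon$ and $\int(u_1+u_2)\to0$.

In state $\tau$, use $m_j(\cdot-\tau)$ with probability $u_j(\tau)/f_\sigma(\tau)$, and use $m^F_\tau$ with the remaining probability. This strategy is $L$-regular, and all its processes are nondecreasing before $\tau+1$. Full information contributes zero to (3), so (15) is exactly condition (3). By Lemma 3, the strategy is obedient.

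By (11), its gain is $\Gamma_c(L)\int u_0+o(1)$. Letting $\sigma\to\infty$ and then $\varepsilon\to0$ completes the proof. $\blacksquare$

### I. Proof of Theorem 5

Write $y=\mathbb E\tau-\tau$ and $v=\mathbb Ey^2$.

*Upper bound.* Let $\pi$ be obedient with finite cost. Take $\nu=\mathbb E\tau-(1-c)/c$ and $\lambda(t)=(t-\nu)^+$. We claim that
$$S(\tau,m)+\int\lambda m(D'-c)\ge1-c-\frac{c^2y^2}2 .$$
For $\tau\ge\nu$, this follows from (5) and (7). For $\tau<\nu$, apply Lemma 4 with $\tau$ as the zero of $\lambda$. Since $\lambda(t)\ge t-\nu$, the resulting lower bound is at least $\frac{1-c}2+c(1-c)(\tau-\nu+\frac12)$. This is at least the expression in (7) with $z=\tau-\nu$, which proves the claim.

Finite cost and $\mathbb E\tau<\infty$ give $\mathbb E\int\lambda\,dm\le\mathbb E\int(D-\nu)^+dm<\infty$. So the integral in the claim has mean zero by (3), and $G(\pi)\le c^2v/2$.

*Construction.* For $x\ge0$, put
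$$\phi(x)=\frac{\mathbf 1_{\{x<1/2\}}}{\kappa(x+\delta)},\qquad r(x)=\frac{1+\sqrt{1-4v\phi(x)^2}}2 .$$
Then $\int\phi=1$, $|y|\phi\le1/\kappa$ and $v\phi^2\le1/16$. Also $1/2\le r\le1$ and
$$r(1-r)=v\phi^2.\tag{16}$$
Let $\xi=\int_0^\infty(1-r)$, and now set $\nu=\mathbb E\tau+1-1/c-\xi$. In state $\tau$, use
$$m(\nu+x)=c\,\big(r(x)+y\phi(x)\big),\qquad0\le x<Z,$$
where $Z=\tau+1-\nu=1/c+\xi-y$.

Since $\kappa\ge4$, we have $\delta<1/2$ and hence $Z>1/2$. The mass of $m$ is therefore $c(Z-\xi+y)=1$. Its rate lies in $[0,c(1+1/\kappa)]\subseteq[0,1]$, so it is regular.

*Obedience.* In every state, the cost has slope $-c$ before $\nu$ and nonnegative slope from $\nu+1/2$ on. For $x,x'\in[0,1/2)$, equation (16) gives
$$\mathbb E\big[m(\nu+x)\big(m(\nu+x')-c\big)\big]=c^2v\,r(x)\phi(x')\Big(\frac{\phi(x)}{r(x)}-\frac{\phi(x')}{r(x')}\Big).$$
The ratio $\phi/r$ is nonincreasing. So an agent told to arrive at $\nu+x$ has nonpositive expected slope before that time and nonnegative expected slope after it.

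An agent told to arrive at $t\ge\nu+1/2$ has posterior $F(\cdot\mid\tau>t-1)$, under which $y$ has nonpositive mean. Since $r\le1$, her expected slope is nonpositive before $\nu+1/2$. It is zero from there to $t$, and nonnegative afterwards. Thus the strategy is obedient.

*Cost.* Write $m$ for $m(\nu+x)$. Expanding the square shows that (4) is equivalent to
$$S(\tau,m)+\int_0^Zx\,m(m-c)\,dx=1-c-\frac{(cZ-1)^2}2+\int_0^Zx\,(m-c)^2\,dx .$$
The integral on the left has mean zero by (3). We also have $\mathbb E(cZ-1)^2=c^2(v+\xi^2)$. The last integrand vanishes for $x\ge1/2$. For $x<1/2$, equation (16) gives
$$\mathbb E(m-c)^2=c^2(1-r)\le2c^2v\phi^2 .$$
Finally, $\int x\phi^2\le\kappa^{-1}\int\phi=1/\kappa$. Therefore
$$G(\pi)\ge\frac{c^2v}2-\frac{2c^2v}\kappa=\Big(1-\frac4\kappa\Big)\frac{c^2v}2 .\qquad\blacksquare$$
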